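# Stochastic online optimization with feasible queries.

Claude

*Autonomous unpublished manuscript*

# One-point nonlinear multi-armed bandits on $l_p$ balls and polytopes.
# When linearly many rounds suffice

**Abstract**

We study stochastic online optimization of convex, possibly nonsmooth losses. One noisy value is observed per round, and the query point must be feasible. Let the feasible set be the unit $l_p$ ball in $\mathbb R^n$, $1\le p\le 2$. Let the losses be 1-Lipschitz in $l_r$, $r>p$, and let the observations be unbiased with second moment at most 1. Put $1/\alpha=1/p-1/r$. We prove that for $n\le N\le n^{2+2/\alpha}$ the minimax average regret after $N$ rounds is $(n/N)^{1/(\alpha+2)}$, up to a logarithmic factor. Thus a fixed accuracy takes nearly linearly many rounds in $n$, whereas earlier bounds with feasible queries are at least quadratic. For polytopes in an infinite-dimensional Banach space we find, at a fixed small accuracy and up to logarithms, the worst-case dependence on the number of vertices and on the asymmetry. The method also tolerates small nonrandom errors in the observations.

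**Keywords:** mirror descent, gradient-free methods, feasible queries, inexact oracle, online optimization, multi-armed bandits, lower bounds.

## 1. Introduction

This work starts from the paper of Gasnikov, Krymova, Lagunovskaya, Usmanova and Fedorenko [1], which carries the results of [2] over to the online setting. Consider one-point feedback, the unit $l_p$ ball with $1\le p\le2$, and losses that are Lipschitz in $l_2$. In [1] average regret $\varepsilon$ is reached in $\tilde O(n^{1+2/q}/\varepsilon^4)$ rounds, where $1/p+1/q=1$ and $\tilde O$ hides logarithms. For $p=1$ this is linear in the dimension. However, the loss must be available in a Euclidean neighbourhood of the feasible set. The perturbation in [1] has $l_1$ norm of order $\varepsilon\sqrt n$, so in high dimension the queries lie far outside the $l_1$ ball.

In a bandit problem in the strict sense, the query is the action and has to be feasible. Shrinking the perturbation accordingly gives $\tilde O(n^2/\varepsilon^4)$ rounds. A bound of this order is classical for the Euclidean ball [3] and is now known for every convex body [4], see also [5]. The bound $\tilde O(n^3/\varepsilon^2)$ of [6] is better only for $\varepsilon<n^{-1/2}$. Quadratic growth in $n$ is unavoidable on the Euclidean ball, see [7] for recent lower bounds. It is also unavoidable on every body when the Lipschitz constant is measured in the norm of that body [4]. For smooth functions on the $l_1$ ball, nearly linear offline bounds are known [8]. For nonsmooth functions, Obozov, Dvinskikh and Gasnikov [4, Section 6] ask which pairs of a set and a norm allow fewer than $n^2$ queries.

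We answer this question for the $l_p$ ball and the $l_r$ norm, $1\le p\le 2$, $p\le r\le\infty$. For $r>p$ and $n\ge\varepsilon^{-\alpha}$, the number of rounds needed is $n/\varepsilon^{\alpha+2}$ up to logarithms. For $r=p$ it is at least quadratic in $n$. In particular, the bound of [1] quoted above holds without any queries outside the ball. The main result is Theorem 1 of Section 3, together with the lower bound in Theorem 3 of Section 4.

We also answer the question in the worst case over polytopes $Q$ with at most $2n$ vertices and $-Q\subset\kappa Q$, lying in the unit ball of an infinite-dimensional Banach space. At a fixed small accuracy, and up to logarithms, the number of rounds is $n\min\{\kappa^2,n\}$ if the space has Rademacher type greater than 1, and $n^2$ otherwise (Corollary 2). The simplex requires order $n^2$ rounds at least. So the neighbourhood assumption of [1] can be dropped for the balls, but not for the simplex.

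The main idea is to perturb only a few coordinates, each with probability proportional to its current weight in mirror descent. Small weights are deleted from the played point, which frees the room that the perturbation needs. Such a perturbation leaves the function nonsmooth along most coordinates, and the gradient estimate is biased. We make the bias one-sided, so that it is paid only on the method's own weights. With these weights the biases add up to the product of a subgradient and a sparse sign vector, see (7). This product is small because the loss is Lipschitz.

Several ingredients are borrowed. Sampling in proportion to weights and the variance bonus come from Exp3.P [9]. Sparsification goes back to Maurey [10]. Optimistic estimates of convex losses appear in [11], and sparse perturbations in [12]. Our lower bounds use a standard change of measure with a stopping time [13] and the hiding argument of Risteski and Li [14].

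## 2. Mirror descent with importance-weighted estimates

Let $Q\subset\mathbb R^n$ be a compact convex set and $\|\cdot\|$ a seminorm. In round $k=1,\dots,N$ the method plays $X^k\in Q$ and receives one number $\tilde f_k$. We want to minimize the expectation of

$$\mathrm{Regret}_N=\frac1N\sum_{k=1}^N f_k(X^k)-\min_{x\in Q}\frac1N\sum_{k=1}^N f_k(x). \tag{1}$$

Here $f_k(x)=E_\xi f_k(x,\xi)$. The function $f_k(\cdot,\cdot)$ may be chosen by an adversary who knows the method and the whole past, but not the random draws of round $k$. The variable $\xi^k$ is independent of the past and of these draws. We assume the following **conditions**:

1. $f_k$ is convex on $Q$, and $|f_k(x)-f_k(x')|\le M\|x-x'\|$ for $x,x'\in Q$;
2. $E_\xi\, f_k(x,\xi)^2\le B^2$ for $x\in Q$;
3. $|\tilde f_k-f_k(X^k,\xi^k)|\le\delta$, and this error is otherwise arbitrary.

Nothing is assumed outside $Q$, and the regret is charged at the query points. By condition 2, $\mathrm{Regret}_N\le2B$.

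We write $E_k$ for expectation given the past and $f_k$, and $[t]_b=\max\{-b,\min\{t,b\}\}$. Further, $B_p^n$ is the unit $l_p$ ball and $S_d(\rho)=\{z\in\mathbb R^d_+:\sum_j z_j=\rho\}$. The letters $c,C$ denote absolute constants.

**Example 1 (short positions).** An investor holds a position $x$ in $n$ assets. Each day the investor sees only the realized value of a convex loss. If short positions are forbidden, then $Q=S_n(1)$. If they are allowed and the gross exposure is at most one, then $Q=B_1^n$. A position outside $Q$ cannot be opened, so it cannot be tested either. □

We need mirror descent for estimates whose variances differ greatly between coordinates. Let $W\subset S_d(\rho)$ be nonempty, closed and convex. After choosing $z^k\in W$ we receive a random vector $\hat g^k$ with

$$E_k\hat g^k=g^k,\qquad E_k(\hat g^k_j)^2\le v^k_j\le\bar v,\qquad \langle v^k,z^k\rangle\le V.$$

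The vector $v^k$ is known in advance of the step. Put $KL(z,z')=\sum_j z_j\ln(z_j/z_j')$, and let $z^1$ minimize $KL(z,(\rho/d)\mathbf 1)$ over $W$. The method is

$$\ell^k_j=[\hat g^k_j]_{1/\eta}-2\eta v^k_j,\qquad z^{k+1}=\arg\min_{z\in W}\{\eta\langle\ell^k,z\rangle+KL(z,z^k)\},\qquad \eta=\sqrt{\frac{\rho\ln d}{NV}}. \tag{2}$$

**Lemma 1.** *If $\eta^2\bar v\le1/4$, then*

$$E\max_{z\in W}\sum_{k=1}^N\langle g^k,z^k-z\rangle\le9\sqrt{\rho VN\ln d}.$$

**Proof.** The Pythagorean inequality for $KL$ projections gives $KL(z,z^1)\le\rho\ln d$ and

$$\eta\langle\ell^k,z^k-z\rangle\le KL(z,z^k)-KL(z,z^{k+1})+\sum_jz^k_j\big(e^{-\eta\ell^k_j}-1+\eta\ell^k_j\big).$$

We have $-\eta\ell^k_j\le3/2$, and $e^t\le1+t+t^2$ for $t\le3/2$. Also $E_k(\ell_j^k)^2\le2v^k_j+8\eta^2(v_j^k)^2\le4v^k_j$. Hence

$$E\max_{z\in W}\sum_k\langle\ell^k,z^k-z\rangle\le\frac{\rho\ln d}{\eta}+4\eta NV.$$

Since $|t-[t]_{1/\eta}|\le\eta t^2/4$, clipping moves the mean of $\hat g^k_j$ by at most $\eta v^k_j/4$. Therefore

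$$E\sum_k\langle g^k-\ell^k,z^k\rangle\le\tfrac94\eta NV,\qquad E_ke^{\eta(\ell^k_j-g^k_j)}\le e^{\eta^2v_j^k(1/4+1-2)}\le1.$$

The second inequality and Jensen's inequality give $E\max_j\sum_k(\ell^k_j-g^k_j)\le(\ln d)/\eta$. Thus

$$E\max_{z\in W}\sum_k\langle\ell^k-g^k,z\rangle\le\frac{\rho\ln d}{\eta}.$$

Adding the three bounds proves the lemma. □

## 3. One-point nonlinear multi-armed bandits with feasible queries

Throughout this section we assume the normalization **condition**

4. $0\in Q$, $\|x\|\le1$ on $Q$, and $\|e_i\|\le1$ for the basis vectors $e_i$.

**The method.** Fix numbers $0<h\le1\le\rho$ and $\tau\ge h$, and a nonempty closed convex set $W\subset S_{2n+1}(\rho)$. Write its points as $z=(z^+,z^-,z_0)$ with $z^\pm\in\mathbb R^n_+$, and put

$$x=x(z)=z^+-z^-,\qquad t_i=z^+_i+z^-_i,\qquad \pi_i=\min\Big\{1,\ \frac{t_i}{\tau}+\frac1n\Big\}.$$

A base point $y=y(z)\in Q$, close to $x(z)$, will be specified later.

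In each round draw independent variables $\beta_i\sim\mathrm{Bernoulli}(\pi_i)$ and $U_i$, where $U_i$ has density $\varpi(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Put $Z_i=h\beta_iU_i$.

- If $y+Z\in Q$, play $y+Z$ and let $Y$ be the answer.
- Otherwise play $0$ and put $Y=0$.

The score $\psi(u)=-\varpi'(u)/\varpi(u)=4u/(1-u^2)$ satisfies $E|\psi(U_i)|=15/8$ and $E\psi(U_i)^2=10$. Define

$$w^\pm_i=\frac1h\Big[\frac{\beta_i}{\pi_i}\Big(\pm\psi(U_i)-(1-\pi_i)|\psi(U_i)|\Big)+\frac{15}{8}(1-\beta_i)\Big].$$

Then

$$E|w_i^\pm|\le\frac6h,\qquad E(w^\pm_i)^2\le\frac{44}{\pi_ih^2}. \tag{3}$$

The weights are updated by (2) with

$$\hat g=(Yw^+,Yw^-,0),\qquad v^\pm_i=\frac{44(B+\delta)^2}{\pi_ih^2},\qquad v_0=0.$$

Since $\pi_i\ge1/n$ and $t_i/\pi_i\le\max\{\tau,t_i\}$, we may take

$$\bar v=\frac{44(B+\delta)^2n}{h^2},\qquad V=\frac{44(B+\delta)^2(n\tau+\rho)}{h^2}.$$

We shall choose the parameters so that, for some $L$ and $\mu$, the following **conditions** hold:

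5. for all $z\in W$ and all $i$, $\ P(y+Z\notin Q\mid\beta_i,U_i)\le2^{-L}$;
6. for all $z\in W$, $\ \|x-y\|+E\|Z\|+2\tau E\|\operatorname{sign}Z\|\le\mu$, and every point of $Q$ is within distance $\mu$ of $x(z)$ for some $z\in W$.

The sign is taken coordinatewise, with $\operatorname{sign}0=0$.

**Lemma 2.** *Under conditions 1–6, with $\delta'=\delta+2^{-L}(B+2Mn)$,*

$$E\,\mathrm{Regret}_N\le2M\mu+\frac{13\rho\,\delta'}{h}+60(B+\delta)\sqrt{\frac{\rho(n\tau+\rho)\ln(3n)}{h^2N}}. \tag{4}$$

**Proof.** Fix a round, condition on the past, and omit the index $k$. For the analysis only, extend $f$ to $\mathbb R^n$ by the formula $\inf_{u\in Q}\{f(u)+M\|\cdot-u\|\}$. The extension is convex and $M$-Lipschitz. Let $\nabla f$ be a measurable selection of its subgradients, so that $\langle\nabla f,a\rangle\le M\|a\|$ for all $a$. Put $\bar g=E\nabla f(y+Z)$.

*The estimate is one-sided.* Fix $i$ and define

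$$\varphi(t)=Ef(y+Z-Z_ie_i+te_i),\qquad \varphi'(t)=E\nabla_if(y+Z-Z_ie_i+te_i).$$

The function $\varphi$ is convex, and $\varphi'$ is a nondecreasing selection of its subderivatives. Put

$$S_i=E\varphi'(hU_i),\qquad D_i=E[\varphi'(hU_i)\operatorname{sign}U_i]=E|\varphi'(hU_i)-\varphi'(0)|.$$

Then $|\varphi'(0)-S_i|\le D_i$ and $\bar g_i=\pi_iS_i+(1-\pi_i)\varphi'(0)$. Integrating by parts on $[-1,1]$, and separately on its two halves, we get

$$E[\varphi(hU_i)\psi(U_i)]=hS_i,\qquad E[(\varphi(hU_i)-\varphi(0))|\psi(U_i)|]=hD_i.$$

Consequently

$$G^\pm_i:=E[f(y+Z)w^\pm_i]=\pm S_i-(1-\pi_i)D_i. \tag{5}$$

It follows that $\pm\bar g_i-G_i^\pm=(1-\pi_i)\big(D_i\pm(\varphi'(0)-S_i)\big)$, and hence

$$0\le\pm\bar g_i-G^\pm_i\le2(1-\pi_i)D_i. \tag{6}$$

*The weighted bias is small.* If $\pi_i<1$, then $t_i\le\tau\pi_i$. Moreover, $\pi_iD_i=E[\nabla_if(y+Z)\operatorname{sign}Z_i]$. Therefore

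$$\sum_it_i(1-\pi_i)D_i\le\tau E\langle\nabla f(y+Z),\operatorname{sign}Z\rangle\le\tau M\,E\|\operatorname{sign}Z\|. \tag{7}$$

Let $z^*\in W$, $u=x(z^*)$ and $G=(G^+,G^-,0)$. By convexity,

$$Ef(y+Z)-f(u)\le E\langle\nabla f(y+Z),y+Z-u\rangle\le\langle\bar g,x-u\rangle+M\|x-y\|+ME\|Z\|.$$

Apply the right inequality of (6) to the weights $z$, and the left one to the weights $z^*$. With (7) and condition 6 this gives

$$Ef(y+Z)-f(u)\le\langle G,z-z^*\rangle+M\mu. \tag{8}$$

*Errors and infeasible draws.* We always have $\|y+Z\|\le1+n$, so $|f(y+Z)|\le B+2Mn$. By conditions 3 and 5,

$$\big|E[Y-f(y+Z)\mid\beta_i,U_i]\big|\le\delta'.$$

Since $w_i^\pm$ depends only on $(\beta_i,U_i)$, formula (3) shows that $g=E\hat g$ satisfies $\|g-G\|_\infty\le6\delta'/h$. The played point $X$ satisfies $Ef(X)\le Ef(y+Z)+\delta'$. Using (8) and the second part of condition 6, we find for every $x_*\in Q$ a point $z^*\in W$, the same in all rounds, such that

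$$E_kf_k(X^k)-f_k(x_*)\le\langle g^k,z^k-z^*\rangle+2M\mu+\frac{13\rho\delta'}h.$$

Finally, $E[Y^2\mid\beta,U]\le(B+\delta)^2$, so by (3) the numbers $v_i^\pm$ bound the second moments of $\hat g$. If $\eta^2\bar v\le1/4$, Lemma 1 with $d=2n+1$ gives (4). Otherwise $N<4\rho n\ln(3n)/(n\tau+\rho)$. Since $\tau\ge h$, the square root in (4) then exceeds $1/2$, and (4) follows from $\mathrm{Regret}_N\le2B$. □

To check condition 5 we use the following fact. Let $\nu$ be a sum of independent Bernoulli variables with $E\nu\le\bar\nu$. Then, even after conditioning on one summand,

$$P(\nu>2\bar\nu+L+1)\le2^{-L}. \tag{9}$$

Indeed, the sum $\nu'$ of the other summands satisfies $E2^{\nu'}\le e^{\bar\nu}\le4^{\bar\nu}$.

**The $l_p$ ball.** Let $Q=B^n_p$ and $\|\cdot\|=\|\cdot\|_r$, where $1\le p\le2$ and $p\le r\le\infty$. Define $\alpha\in[1,\infty]$ by $1/\alpha=1/p-1/r$. Put

$$s=\min\{n,h^{-p}\},\qquad\rho=s^{1/q},\qquad\tau=2h,\qquad\theta=(L+3)h^p,$$

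and suppose that $\theta\le1$. With the convex function $\Phi(t)=\max\{t^p,h^{p-1}t\}$, take

$$W=\Big\{z\in S_{2n+1}(\rho):\ \sum_i\Phi(t_i)\le1-\theta\Big\},\qquad y_i=x_i-[x_i]_{2h}.$$

Since $|y_i|\le t_i$, we have $y\in Q$.

We check condition 5. Call the coordinate $i$ heavy if $t_i\ge2h$, and light otherwise. A heavy coordinate always satisfies $|y_i+Z_i|\le t_i$. A light one has $y_i=0$ and $|Z_i|\le h\beta_i$. The number $\nu$ of perturbed light coordinates has mean at most $\bar\nu=1+\sum_{\rm light}t_i/(2h)$. Outside the event in (9),

$$\|y+Z\|_p^p\le\sum_{\rm heavy}t_i^p+h^p\nu\le\sum_{\rm heavy}t_i^p+\sum_{\rm light}h^{p-1}t_i+\theta\le1.$$

We check condition 6. From $\sum_it_i\le h^{1-p}$ we get $\sum_i\pi_i\le2s$. Also $|x_i-y_i|\le2h\pi_i$ and $\pi_i\le1$. Hence

$$\|x-y\|_r\le2h(2s)^{1/r},\qquad E\|\operatorname{sign}Z\|_r\le(2s)^{1/r},\qquad E\|Z\|_r\le h(2s)^{1/r}.$$

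Given $u\in Q$, delete its entries of absolute value less than $h$, and call the result $u'$. Then $\|u-u'\|_r\le hs^{1/r}$. The vector $u'$ has at most $s$ nonzero entries, so $\|u'\|_1\le\rho$. Moreover, $\sum_i\Phi(|u'_i|)=\|u'\|_p^p\le1$. Thus $(1-\theta)u'=x(z)$ for some $z\in W$. Condition 6 therefore holds with

$$\mu=14hs^{1/r}+\theta.$$

It remains to choose $h$ and $L$. Let $0<\varepsilon\le\min\{B,M\}/2$, and put

$$\epsilon_0=\frac\varepsilon M,\qquad A=\frac{2n(B+M)}{\varepsilon},\qquad L=4\log_2A,$$

$$h=\min\Big\{\max\big\{\epsilon_0^{\,r/(r-p)},\ \epsilon_0n^{-1/r}\big\},\ (\epsilon_0/L)^{1/p}\Big\}.$$

Here $\epsilon_0^{\,r/(r-p)}$ means $0$ for $r=p$ and $\epsilon_0$ for $r=\infty$. Then

$$hs^{1/r}=\min\{h^{1-p/r},hn^{1/r}\}\le\epsilon_0,\qquad\theta\le2\epsilon_0\le1,$$

so $M\mu\le16\varepsilon$. Furthermore, $\rho/h=\min\{h^{-p},n^{1/q}/h\}\le K$, where

$$K=\max\Big\{\min\Big\{\Big(\frac M\varepsilon\Big)^{\alpha},\ n^{1-1/\alpha}\frac M\varepsilon\Big\},\ \frac{LM}\varepsilon\Big\}. \tag{10}$$

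Since $K\le LA/2$ and $B+2Mn\le A\varepsilon$, we have $2^{-L}(B+2Mn)K\le\varepsilon L2^{-L/2}/2\le\varepsilon$. Substituting into (4) gives

$$E\,\mathrm{Regret}_N\le45\varepsilon+13K\delta+60(B+\delta)\sqrt{\frac{K(2n+K)\ln(3n)}N}.$$

We have proved the following.

**Theorem 1.** *Let $Q=B_p^n$, $1\le p\le2$, and let conditions 1–3 hold in the $l_r$ norm, $p\le r\le\infty$. Let $0<\varepsilon\le\min\{B,M\}/2$, and define $K$ by (10). If*

$$\delta\le\frac\varepsilon K,\qquad N\ge\frac{B^2K(n+K)\ln(3n)}{\varepsilon^2},$$

*then the method above plays only points of $Q$ and satisfies $E\,\mathrm{Regret}_N\le C\varepsilon$.*

Table 1 shows the result for $B=M=1$ and $r>p$, up to logarithms.

*Table 1*

| Set and norm | Range | Rounds $N$ | Admissible $\delta$ |
|---|---|---|---|
| $B_1^n$, $l_\infty$ | $n\ge\varepsilon^{-1}$ | $n/\varepsilon^3$ | $\varepsilon^2$ |
| $B_1^n$, $l_2$ | $n\ge\varepsilon^{-2}$ | $n/\varepsilon^4$ | $\varepsilon^3$ |
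| $B_p^n$, $l_r$ | $n\ge\varepsilon^{-\alpha}$ | $n/\varepsilon^{\alpha+2}$ | $\varepsilon^{\alpha+1}$ |
| $B_p^n$, $l_r$ | $n\le\varepsilon^{-\alpha}$ | $n^{2-2/\alpha}/\varepsilon^4$ | $\varepsilon^2/n^{1-1/\alpha}$ |

For $r=2$ we have $1-2/\alpha=2/q$, so the last two rows both give $N=\tilde O(n^{1+2/q}/\varepsilon^4)$. This is the bound of [1], now with feasible queries. In the third row, $N$ is the dimension times the metric entropy of $B_p^n$ in $l_r$ [15], divided by $\varepsilon^2$, up to logarithms.

Each step of the method is one explicit convex problem (2). For $p=1$ the set $W$ is $\{z\in S_{2n+1}(1):z_0\ge\theta\}$, and a step takes $O(n)$ operations.

**Polytopes.** Let $P=\mathrm{conv}\{a_1,\dots,a_n\}$ lie in the unit ball of a normed space $\mathcal X$. Suppose that $-P\subset\kappa P$ for some $\kappa\ge1$; in particular, $0\in P$. The map $x\mapsto\sum_ix_ia_i$ sends

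$$Q_\kappa=\Big\{x\in\mathbb R^n:\ \sum_i\max\{x_i,0\}+\kappa\sum_i\max\{-x_i,0\}\le1\Big\} \tag{11}$$

onto $P$. We may therefore work on $Q=Q_\kappa$ with the seminorm $\|x\|=\|\sum_ix_ia_i\|_{\mathcal X}$. Every point of $Q_\kappa$ is at distance zero from a point of $S_n(1)$.

Recall that $\mathcal X$ has type $\gamma\in(1,2]$ with constant $T\ge1$ if

$$E\Big\|\sum_j\sigma_jb_j\Big\|\le T\Big(\sum_j\|b_j\|^\gamma\Big)^{1/\gamma}$$

for all finite families of vectors $b_j$ and independent random signs $\sigma_j$. A Euclidean space has $\gamma=2$ and $T=1$.

Suppose that $\mathcal X$ has type $\gamma$. Let $0<\varepsilon\le\min\{B,M\}/4$, keep $\epsilon_0$ and $A$ as above, and put

$$s_0=(T/\epsilon_0)^{\gamma/(\gamma-1)},\qquad L=4\log_2(A\kappa s_0),\qquad s=\max\{s_0,L\}. \tag{12}$$

Take

$$\rho=1,\qquad\tau=\frac1s,\qquad h=\frac{\epsilon_0}{\kappa s},\qquad y=x,$$

$$W=\Big\{z\in S_{2n+1}(1):\ z^-=0,\ \sum_it_i\le1-4\epsilon_0\Big\}.$$

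Now $\sum_i\pi_i\le s+1$. By (9), except with conditional probability $2^{-L}$, at most $2s+L+3\le4s$ coordinates are perturbed. In that case $\kappa\|Z\|_1\le4\epsilon_0$ and $y+Z\in Q_\kappa$. This proves condition 5.

Next, $E\|Z\|\le h(s+1)\le2\epsilon_0$. Given $\beta$, the nonzero entries of $\operatorname{sign}Z$ are independent random signs, so

$$2\tau E\|\operatorname{sign}Z\|\le\frac{2T(2s)^{1/\gamma}}s\le4\epsilon_0.$$

Each $u\in S_n(1)$ is within $4\epsilon_0$ of $(1-4\epsilon_0)u$. Thus condition 6 holds with $\mu=6\epsilon_0$. Also $1/h\le\kappa Ls_0A/2$, which gives $2^{-L}(B+2Mn)/h\le\varepsilon$ as before. Lemma 2 now yields part (a) of the next theorem.

Without a type assumption, work on $Q=\{x\ge0:\sum_ix_i\le1\}$. Take $\rho=1$, $h=\tau=\epsilon_0/n$, $y=x$ and

$$W=\Big\{z\in S_{2n+1}(1):\ z^-=0,\ t_i\ge h\text{ for all }i,\ \sum_it_i\le1-\epsilon_0\Big\}.$$

Then $y+Z\in Q$ always, so $L$ may be arbitrarily large. Each $u\in Q$ is within $3\epsilon_0$ of $(1-2\epsilon_0)u+h\mathbf1$, and condition 6 holds with $\mu=3\epsilon_0$. This gives part (b), which has the order of the general bound in [4].

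**Theorem 2.** *Let $P$ be a polytope with at most $n$ vertices in the unit ball of $\mathcal X$, with $-P\subset\kappa P$. Let conditions 1–3 hold on $P$ in the norm of $\mathcal X$, and let $0<\varepsilon\le\min\{B,M\}/4$. There is a method with queries in $P$ and $E\,\mathrm{Regret}_N\le C\varepsilon$ in each of the following cases.*

*(a) $\mathcal X$ has type $\gamma>1$ with constant $T$, the number $s$ is given by (12), and*

$$\delta\le\frac{\varepsilon^2}{M\kappa s},\qquad N\ge\frac{B^2M^2\kappa^2s(n+s)\ln(3n)}{\varepsilon^4}.$$

*(b) $\mathcal X$ is arbitrary, $\delta\le\varepsilon^2/(Mn)$, and $N\ge B^2M^2n^2\ln(3n)/\varepsilon^4$.*

## 4. Lower bounds

In this section the loss $f$ is the same in all rounds. Put $\bar X=\frac1N\sum_kX^k$. By convexity,

$$\mathrm{Regret}_N\ge f(\bar X)-\min_Qf.$$

We bound the right side from below. The arguments apply to any feasible output computed from the observations, so they also cover the offline problem.

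**The $l_p$ ball.** Let $1\le p\le2$, $p\le r\le\infty$ and $0<\varepsilon\le\min\{M/16,B/32\}$. Put

$$m=\min\big\{n,\lfloor(M/(16\varepsilon))^\alpha\rfloor\big\},\qquad b=m^{-1/p},\qquad\Delta=8\varepsilon,\qquad a=\frac\Delta{mb},$$

with $m=n$ when $r=p$. Choose $m$ disjoint blocks of $n'=\lfloor n/m\rfloor\ge n/(2m)$ coordinates. In block $j$ choose an index $i_j$ and a sign $\sigma_j$, uniformly and independently. Define

$$f_0(x)=a\sum_{i=1}^n\max\{|x_i|-b,0\},\qquad f(x)=f_0(x)-a\sum_{j=1}^m\sigma_j[x_{i_j}]_b.$$

The function $f$ is a sum of convex functions of single coordinates. In a selected coordinate its slope changes once, from $-a$ to $a$.

A point of $B_p^n$ has at most $m$ entries exceeding $b$ in absolute value. So at every such point $f$ has a subgradient with at most $2m$ nonzero entries, each of size at most $a$. Hence its $l_r$ Lipschitz constant on the ball is at most

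$$a(2m)^{1-1/r}\le2\Delta m^{1/\alpha}\le M.$$

On the ball we also have $0\le f_0\le ab^{1-p}=\Delta$, so $|f|\le2\Delta\le B/2$. Thus conditions 1 and 2 hold, with or without additive noise $\mathcal N(0,B^2/4)$.

The feasible point $b\sum_j\sigma_je_{i_j}$ has value $-\Delta$. Consequently

$$f(x)-\min_Qf\ge\frac\Delta m\,\#\{j:\sigma_jx_{i_j}\le0\}. \tag{13}$$

Since $p\le2$, every feasible query satisfies

$$\sum_i[x_i]_b^2\le b^{2-p}=mb^2. \tag{14}$$

*Random noise.* Let the noise be $\mathcal N(0,B^2/4)$, let $\delta=0$, and suppose that $N\le2^{-17}B^2nm/\varepsilon^2$. Call block $j$ overused if

$$\sum_{k=1}^N\ \sum_{i\in\text{block }j}[X^k_i]_b^2>16Nb^2.$$

By (14), at most $m/16$ blocks are overused.

Fix $j$ and the choices in all other blocks. Stop the process just before observing a query that would make block $j$ overused. Let $\mathbb P$ be the law of the stopped process. Let $\mathbb P^0$ be its law when the term $-a\sigma_j[x_{i_j}]_b$ is removed from $f$. The law $\mathbb P^0$ does not depend on $(i_j,\sigma_j)$. By the chain rule, the average of $KL(\mathbb P^0,\mathbb P)$ over $(i_j,\sigma_j)$ is at most

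$$\frac{2a^2}{B^2}\cdot\frac{16Nb^2}{n'}\le\frac{64\Delta^2N}{B^2mn}\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Consider the event that block $j$ is not overused and $\sigma_j\bar X_{i_j}>0$. It is determined by the stopped process, and its average probability under $\mathbb P^0$ is at most $1/2$. So the expected fraction of blocks with $\sigma_j\bar X_{i_j}>0$ is at most $1/16+1/2+1/8=11/16$. By (13), the expected regret is at least $5\Delta/16\ge2\varepsilon$.

*Nonrandom errors.* Now let there be no random noise, and suppose that $m^2\le n$. For a fixed feasible $x$, the difference $f(x)-f_0(x)$ is a sum of independent centred terms bounded by $ab$. By (14), its variance is at most $a^2mb^2/n'\le2a^2b^2$. Put $\lambda=\ln(16N)$. Bernstein's inequality gives

$$P\big(|f(x)-f_0(x)|>3ab\lambda\big)\le2e^{-\lambda}=\frac1{8N}.$$

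Suppose that $\delta\ge3ab\lambda=24\varepsilon\lambda/m$. Let the oracle answer $f_0(x)$ whenever $|f(x)-f_0(x)|\le\delta$, and $f(x)$ otherwise. Run the method against $f_0$; this run is independent of the hidden choices. With probability at least $7/8$ the true run coincides with it. Hence $P(\sigma_j\bar X_{i_j}>0)\le5/8$ for each $j$, and by (13) the expected regret is at least $3\Delta/8\ge2\varepsilon$.

In both cases some fixed choice of the indices and signs is at least as bad as the average.

**Theorem 3.** *Let $Q=B^n_p$, $1\le p\le2$, $p\le r\le\infty$, and $0<\varepsilon\le\min\{M/16,B/32\}$. Let $m=\min\{n,\lfloor(M/(16\varepsilon))^\alpha\rfloor\}$, with $m=n$ if $r=p$. In each of the following cases, every method with feasible queries has $E\,\mathrm{Regret}_N\ge2\varepsilon$ on some instance satisfying conditions 1–3 in the $l_r$ norm:*

*(a) $\delta=0$ and $N\le2^{-17}B^2nm/\varepsilon^2$;*

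*(b) $m^2\le n$ and $\delta\ge24\varepsilon\ln(16N)/m$.*

So, for fixed $p$ and $r$, the numbers of rounds in the first three rows of Table 1 are optimal up to logarithms. The noise levels in these rows are optimal in the same sense when $n\ge\varepsilon^{-2\alpha}$ and $N$ is polynomial in $n$.

**Corollary 1.** *Let $1\le p\le2$, $p<r\le\infty$, $B=M=1$, $\delta=0$ and $n\le N\le n^{2+2/\alpha}$. The minimax value of $E\,\mathrm{Regret}_N$ on $B_p^n$ with feasible queries lies between*

$$c\Big(\frac nN\Big)^{1/(\alpha+2)}\qquad\text{and}\qquad C\ln(3n)\Big(\frac nN\Big)^{1/(\alpha+2)}.$$

**Proof.** Put $\omega=(n/N)^{1/(\alpha+2)}$, so that $1\le\omega^{-\alpha}\le n$.

For the lower bound take $\varepsilon=2^{-9}\omega$ in Theorem 3(a). Then $m\ge\omega^{-\alpha}/2$, and $2^{-17}nm/\varepsilon^2\ge N$.

For the upper bound take $\varepsilon=C_1\ln(3n)\,\omega$ with a large absolute constant $C_1$. If $\varepsilon>1/2$, there is nothing to prove. Otherwise $\varepsilon\ge1/n$, so $L=O(\ln(3n))$ and $K\le L\varepsilon^{-\alpha}\le Ln$. The required number of rounds in Theorem 1 is at most $2L^2\ln(3n)\,n\varepsilon^{-\alpha-2}$. This is at most $N$, because $\alpha+2\ge3$. □

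For example, on the $l_1$ ball with losses Lipschitz in $l_2$, the minimax cumulative regret is $n^{1/4}N^{3/4}$ up to a logarithm for $n\le N\le n^3$. The previous bound with feasible queries was $n^{1/2}N^{3/4}$.

**Asymmetric sets.** Let $Q$ be the set $Q_\kappa$ from (11), or the simplex $S_n(1)$, for which we put $\kappa=\infty$. Let $n\ge16$ and $0<\varepsilon\le\min\{M/8,B/16\}$. Choose an ordered pair $i\ne j$ uniformly, and put

$$f(x)=-8\varepsilon\min\{x_i,x_j\},$$

with additive noise $\mathcal N(0,B^2/4)$. This function is convex and $M$-Lipschitz in $l_\infty$. It satisfies $|f|\le B/2$ on $Q$, and its minimum is $-4\varepsilon$.

If $x_i,x_j\ge0$, then $\min\{x_i,x_j\}^2\le x_ix_j$. Otherwise $\min\{x_i,x_j\}^2$ is at most the sum of the squared negative parts of $x_i$ and $x_j$. Hence for $x\in Q$ the average over pairs satisfies

$$E\min\{x_i,x_j\}^2\le\frac1{n(n-1)}+\frac2{n\kappa^2}\le\frac4{n\min\{\kappa^2,n\}}.$$

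Compare with the zero loss. The average divergence between the laws of the observations is at most

$$\frac{512N\varepsilon^2}{B^2n\min\{\kappa^2,n\}}.$$

If this is at most $1/8$, the average total variation distance is at most $1/4$.

A point of $Q$ has $\min\{x_i,x_j\}\ge1/8$ for at most 56 ordered pairs, which is less than a quarter of all pairs. So with probability at least $1/2$ we have $\min\{\bar X_i,\bar X_j\}<1/8$, and then the regret is at least $3\varepsilon$.

**Theorem 4.** *Let $Q=Q_\kappa$, or let $Q=S_n(1)$ and $\kappa=\infty$. Let $n\ge16$, $0<\varepsilon\le\min\{M/8,B/16\}$ and $\delta=0$. If*

$$N\le\frac{2^{-12}B^2n\min\{\kappa^2,n\}}{\varepsilon^2},$$

*then every method with feasible queries has $E\,\mathrm{Regret}_N\ge3\varepsilon/2$ on some instance satisfying conditions 1–3 in the $l_\infty$ norm, and hence in every $l_r$ norm.*

For a Banach space $\mathcal X$, consider the polytopes $P$ in its unit ball with at most $2n$ vertices and $-P\subset\kappa P$. Let $B=M=1$ and $\delta=0$. Denote by $N_{\mathcal X}(n,\kappa,\varepsilon)$ the worst case, over these polytopes, of the least $N$ for which $E\,\mathrm{Regret}_N\le\varepsilon$ can be guaranteed with feasible queries.

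**Corollary 2.** *Let $\mathcal X$ be infinite-dimensional, and let $0<\varepsilon\le1/32$, $n\ge16$, $\kappa\ge1$. Up to powers of $\ln n$ and factors depending only on $\mathcal X$ and $\varepsilon$, the value of $N_{\mathcal X}(n,\kappa,\varepsilon)$ is given by Table 2.*

*Table 2*

| $\mathcal X$ has some type $\gamma>1$ | $\mathcal X$ has no type $\gamma>1$ |
|---|---|
| $n\min\{\kappa^2,n\}$ | $n^2$ |

**Proof.** The upper bounds follow from Theorem 2. We use part (a) if $\mathcal X$ has a type $\gamma>1$ and $\kappa^2\le n$, and part (b) otherwise.

By Auerbach's lemma, $\mathcal X$ contains unit vectors $a_1,\dots,a_n$ with $\|\sum_ix_ia_i\|\ge\|x\|_\infty$ for all $x$. Theorem 4, applied to the image of $Q_\kappa$, gives the first lower bound.

Suppose that $\mathcal X$ has no type $\gamma>1$. By the Maurey–Pisier theorem [16], for every $n$ it contains unit vectors with $\|\sum_ix_ia_i\|\ge\|x\|_1/2$ for all $x$. Theorem 3(a) with $p=r=1$ and $M=1/2$, applied to the image of $B_1^n$, gives the second lower bound. □

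**Example 2.** Return to Example 1, with a loss that is Lipschitz in $l_2$, $B=M=1$ and a small $\varepsilon$. With short positions, average regret $\varepsilon$ is reached in $\tilde O(n/\varepsilon^4)$ days. Without them, at least $cn^2/\varepsilon^2$ days are needed in the worst case, even for a loss that depends on two assets. The ball contains the simplex, yet for $n\gg\varepsilon^{-2}$ it is the easier set to learn on.

The time allocation problem in [1, Example 3] is posed on the simplex, and its bound is nearly linear in $n$. The schedules tested there may contain negative amounts of time. Theorem 4 shows that, under conditions 1–3, a nearly linear bound is impossible if only real schedules can be tested. □

## 5. Conclusion

We have given a mirror descent method for nonsmooth convex one-point bandits that never leaves the feasible set. It replaces dense smoothing by sparse perturbations tied to the current weights, and it uses one-sided gradient estimates. On $l_p$ balls with $1\le p\le2$ and losses Lipschitz in $l_r$, $r>p$, it is minimax optimal up to a logarithm for $n\le N\le n^{2+2/\alpha}$.

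Three questions remain open here. For longer horizons our upper and lower bounds do not match. For polytopes we have found the worst-case dependence on $n$ and $\kappa$, but not the exact dependence on $\varepsilon$. A criterion for an arbitrary individual pair of a set and a norm is still missing.

## References

1. *Gasnikov A.V., Krymova E.A., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A.* Stochastic online optimization. Single-point and multi-point non-linear multi-armed bandits. Convex and strongly-convex case. Automation and Remote Control, 2017. arXiv:1509.01679.
2. *Gasnikov A.V., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A.* Gradient-free prox-methods with inexact oracle for nonsmooth stochastic convex optimization problems on a simplex. arXiv:1412.3890.
3. *Flaxman A.D., Kalai A.T., McMahan H.B.* Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
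4. *Obozov M., Dvinskikh D., Gasnikov A.* Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
5. *He L., Zhang L.* Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.
6. *Bakhtiari A., Jamieson K., Lattimore T., Ratliff L.* Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
7. *Rajaraman N., Han Y.* The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
8. *Loginov T., Dvinskikh D., Tupitsa N., Osmanov O., Dorn Yu., Gasnikov A.* Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
9. *Auer P., Cesa-Bianchi N., Freund Y., Schapire R.E.* The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32, 2002.
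10. *Pisier G.* Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.
11. *Bubeck S., Lee Y.T., Eldan R.* Kernel-based methods for bandit convex optimization. STOC, 2017.
12. *Sokolov A., Hitschler J., Ohta M., Riezler S.* Sparse stochastic zeroth-order optimization with an application to bandit structured prediction. arXiv:1806.04458.
13. *Lattimore T., Szepesvári C.* Bandit Algorithms. Cambridge University Press, 2020.
14. *Risteski A., Li Y.* Algorithms and matching lower bounds for approximately-convex optimization. NIPS, 2016.
15. *Schütt C.* Entropy numbers of diagonal operators between symmetric Banach spaces. Journal of Approximation Theory 40, 1984.
16. *Maurey B., Pisier G.* Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Mathematica 58, 1976.
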